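\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\independent}{\perp\!\!\!\perp}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf The Proportion of Survived Compliers under Principal Ignorability at Every Follow-up Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a randomized experiment with non-compliance and truncation by death, principal ignorability identifies the treatment effect among compliers who would survive either treatment. At a single follow-up time, it says nothing about how many such compliers there are. We show that this changes when the assumption is imposed, in its distributional form, at every time. Suppose that the outcome is a diffusion and that death occurs when it first reaches a threshold. The volatility depends only on time and the current outcome, while the drift may depend on the past and on unmeasured frailty. Under regularity conditions, the hazard in the target stratum must then equal the hazard among all surviving compliers. If the two potential death times are never tied, the share of the stratum among compliers is identified as the product of their two survival curves. Survival monotonicity is tenable if and only if the hazards are ordered. We give bounds that allow for ties and for deaths from other causes, and prove them sharp when those deaths are independent of the outcome process. For finitely many visits, under principal ignorability for the outcome history, we find the sharp identified set without any model for the outcome or for death.
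\end{abstract}

\section{Introduction} \label{sec1}

\subsection{Broken experiments with repeated follow-up}

When participants can refuse their assigned treatment and can die before the outcome is measured, a natural target population is the survived compliers. These people follow either assignment and survive either treatment. \citet{liu2024} identified the average effect in this stratum from the instrumental variable assumptions and principal ignorability. They did not assume that treatment has a monotone effect on survival. They pointed out that the size of the stratum remains unidentified, which prevents covariate-specific effects from being averaged over it. Their supplement adds survival monotonicity for that purpose.

They also plot the effect against time, applying principal ignorability anew at each follow-up. When death is irreversible, the strata at different times are nested, and one joint distribution of potential outcomes has to satisfy all these assumptions together. We ask what this implies about the size of the stratum, and whether monotonicity can still be added freely. The answer is simplest when death is the endpoint of the outcome process itself.

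\begin{example}[Progressive disease]
The outcome is a measure of organ function, and the organ fails when its function first falls to a critical level. Such first-passage models are common in survival analysis \citep{aalen2001,lee2006}. Patients may also die suddenly from other causes.
\end{example}

\begin{example}[Job spells]
Employed workers are encouraged to take a training course. The outcome is the surplus from the current job over a reservation level, and the job ends when the surplus is exhausted, in the spirit of \citet{jovanovic1979}. The end of the job plays the role of death.
\end{example}

\subsection{Principal ignorability and the size of the stratum}

Principal ignorability is a standard route to identification in principal stratification \citep{frangakis2002,jo2009,ding2017}. It is usually paired with a separate assumption on the two potential survival indicators. \citet{hayden2005} assumed that they are conditionally independent, and \citet{tong2025} treated their odds ratio as a sensitivity parameter. \citet{chen2026} and \citet{park2026} derived sharp bounds under violations of principal ignorability at one time point.

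Longitudinal work keeps this separation. \citet{barnatchez2026} impose monotonicity and conditional mean principal ignorability at every visit, and their identification results are pointwise in time. \citet{shen2026} state a similar pair of assumptions and describe them as generally not testable. \citet{ortholand2026} model the always-survivor probability as a product of survival probabilities. The closest use of nested strata is by \citet{yang2016} and \citet{yang2018}, who use survival at other visits to narrow the bounds on the effect at one visit. They work with ranked average score assumptions, together with monotonicity or a chosen copula. We know of no earlier characterization of the stratum sizes that principal ignorability allows over time.

Our argument passes through the hazard among always-survivors. \citet{martinussen2020} used this hazard to define a causal hazard ratio, and identified a conditional version by assuming conditionally independent potential death times. Equality of this hazard with the ordinary one is an analogue of the constant-sum condition for censoring \citep{williams1977}. Here the equality is a conclusion, derived from an assumption about the outcome.

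\subsection{Contribution and outline}

We make three contributions. First, we show that principal ignorability at all times fixes the hazard of threshold death among survived compliers (Theorem \ref{thm:hazard}). If the outcome is a diffusion whose volatility depends only on time and its current value, ignorability for the distribution of that current value is enough. For any other continuous process, ignorability for the history is enough.

Second, under the same conditions we bound the whole curve of stratum sizes (Theorem \ref{thm:set}). The bounds are sharp when sudden deaths are independent of the outcome process. Without sudden deaths and tied death times, the curve is point identified. In that setting, the independence of survival indicators assumed by \citet{hayden2005} follows from their other assumption, imposed at all times.

Third, for finitely many visits and ignorability for the history, we obtain the sharp identified set with no model (Theorem \ref{thm:visits}). It gives all the additional testable implications of combining that assumption with survival monotonicity.

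Section \ref{sec2} treats continuous time and Section \ref{sec3} treats finitely many visits. Section \ref{sec4} gives estimators and tests, Section \ref{sec5} gives numerical examples, and Section \ref{sec6} discusses limitations.

\section{Framework and identification in continuous time} \label{sec2}

\subsection{Notation and assumptions}

Let $Z$ be the binary assignment and $D(z)$ the treatment taken under assignment $z$. Follow-up lasts over $[0,H]$, and the time of an event that has not occurred by $H$ is set to $\infty$. Under treatment $d$, let $T_d$ be the death time, $S_t(d)=1(T_d>t)$ the survival status, and $Y_t(d)$ the outcome, which is defined for $t<T_d$. There is no missingness or loss to follow-up.

\begin{assumption}[Instrument] \label{ass:iv}
The observed treatment is $D=D(Z)$. The observed death time and outcomes are those under treatment $D$, with no direct effect of $Z$. The assignment is independent of all potential variables, $0<P(Z=1)<1$, $D(1)\ge D(0)$, and $p_c=P\{D(1)>D(0)\}>0$.
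\end{assumption}

Write $P_c$ and $E_c$ for probability and expectation among compliers, and $E_c(F;A)$ for $E_c(F1_A)$. If $F$ is a bounded function of the observed death time and outcomes, and $F(d)$ is its potential value, then \citep{imbens1997}
\begin{equation} \label{eq:iv}
E_c\{F(d)\}=\frac{E\{1(D=d)F\mid Z=d\}-E\{1(D=d)F\mid Z=1-d\}}{p_c}.
\end{equation}
In particular, $s_d(t)=P_c(T_d>t)$ is identified. Let $R=T_0\wedge T_1$. Our target is the curve
\[
\pi(t)=P_c(R>t), \qquad 0\le t\le H,
\]
so that survived compliers make up a proportion $p_c\pi(t)$ of the population. The elementary Fr\'echet bounds are $\{s_0(t)+s_1(t)-1\}_+\le\pi(t)\le s_0(t)\wedge s_1(t)$.

\begin{assumption}[Threshold and sudden deaths] \label{ass:death}
Among compliers, for $d=0,1$, there is a continuous process $Y^*_t(d)$ that starts above zero and is absorbed at $U_d=\inf\{t:Y^*_t(d)=0\}$. There is also a time $V_d$ such that $T_d=U_d\wedge V_d$, and $Y_t(d)=Y^*_t(d)$ for $t<T_d$. Moreover $s_d(H)>0$, and cause-specific hazards $\lambda_d$ and $\kappa_d$ exist:
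\[
P_c(U_d=T_d\le t)=\int_0^t s_d\lambda_d\,du, \qquad P_c(T_d\le t,\ T_d<U_d)=\int_0^t s_d\kappa_d\,du .
\]
\end{assumption}

We call a death at $U_d$ a threshold death and any other death sudden. Sudden deaths may depend on the outcome process in any way. Both hazards are identified by \eqref{eq:iv}.

Put $W_d=(Y^*(d),U_d,V_d)$. A \emph{coupling} is a joint law of $(W_0,W_1)$ among compliers that has the true marginal laws. Replacing one coupling by another preserves Assumptions \ref{ass:iv} and \ref{ass:death} and the law of the observed data. Measured baseline variables, including a pre-treatment outcome, are handled by conditioning everything on them.

\begin{assumption}[Principal ignorability at every time] \label{ass:pi}
For all $t\in[0,H]$ and $d=0,1$, $Y_t(d)\independent S_t(1-d)\mid S_t(d)=1$ among compliers.
\end{assumption}

This is the mean condition of \citet{liu2024}, required at every time and for every bounded transformation of the outcome. With $\rho_d=\pi/s_d$, it says that for all measurable $g\ge0$,
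\begin{equation} \label{eq:pi}
E_c[g\{Y_t(d)\};R>t]=\rho_d(t)\,E_c[g\{Y_t(d)\};T_d>t].
\end{equation}
It does not mention the past or the future of the outcome.

\begin{assumption}[Diffusion] \label{ass:diff}
For $d=0,1$, there is a filtration under $P_c$ with a Brownian motion $B(d)$ and a progressively measurable process $\theta(d)$, such that $Y^*(d)$ is adapted and
\[
dY^*_t(d)=\sigma_d\{t,Y^*_t(d)\}\,\{\theta_t(d)\,dt+dB_t(d)\}, \qquad t\le H\wedge U_d .
\]
Here $\sigma_d$ is a non-random measurable function with $|\sigma_d(t,y)|\le C(1+y)$ for a constant $C$, and $E_c\int_0^{H\wedge U_d}\theta_t(d)^2dt<\infty$.
\end{assumption}

Assumption \ref{ass:diff} concerns one treatment at a time. The function $\sigma_d$ need not be known, and the process need not be Markov. The death time $T_{1-d}$ may depend on the entire future of $B(d)$. As an alternative to Assumptions \ref{ass:pi} and \ref{ass:diff}, one can strengthen ignorability and drop the diffusion model.

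\begin{assumption}[Principal ignorability for the history] \label{ass:hist}
Assumption \ref{ass:pi} holds with $Y_t(d)$ replaced by $\bar Y_t(d)=\{Y_u(d):u\le t\}$.
\end{assumption}

\subsection{The hazard among survived compliers}

Equation \eqref{eq:pi} describes only people who are alive. To learn about deaths from it, we approximate the indicator of a threshold death by an integral over the time spent alive. The approximation has to hold at $R$, which need not be a stopping time. Fix $d$, and write $Y_t$ for $Y^*_t(d)$ and $U$ for $U_d$.

\begin{lemma} \label{lem:approx}
Under Assumption \ref{ass:death}, there are measurable functions $g_n(t,\bar Y_t)\ge0$ such that, for every random variable $\xi$ with $0\le\xi\le H\wedge U$,
\begin{equation} \label{eq:approx}
E_c\int_0^\xi g_n(t,\bar Y_t)\,dt\longrightarrow P_c(\xi=U).
\end{equation}
If Assumption \ref{ass:diff} also holds, $g_n$ can be chosen to depend only on $(t,Y_t)$.
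\end{lemma}

\begin{proof}
Let $U^{(n)}=\inf\{t:Y_t\le1/n\}$. By continuity, $U^{(n)}<U$ and $U^{(n)}\uparrow U$ when $U<\infty$, and $U^{(n)}=\infty$ eventually when $U=\infty$. Choose $\delta_n>0$ with $P_c(U<\infty,\ U-U^{(n)}<\delta_n)\le1/n$, and put
\[
g_n=\delta_n^{-1}1(U^{(n)}\le t<U^{(n)}+\delta_n).
\]
Its integral over $[0,\xi]$ lies in $[0,1]$. On $\{\xi<U\}$ the integral is eventually zero. On $\{\xi=U\}$ it equals one outside an event of probability at most $1/n$. This proves the first claim.

Now let Assumption \ref{ass:diff} hold, and put $\Theta^2=E_c\int_0^{H\wedge U}\theta_t^2dt$. For $0<\epsilon\le1/2$ define
\[
h(y)=1-e^{-y}, \qquad f(y)=h(y)^\epsilon, \qquad g(t,y)=-\tfrac12\sigma(t,y)^2f''(y)\quad(y>0).
\]
Since $h''<0$, we have $-f''\ge\epsilon(1-\epsilon)h^{\epsilon-2}(h')^2$. Since $h\le1$, we have $(f')^2\le\epsilon^2h^{\epsilon-2}(h')^2$. Therefore
\begin{equation} \label{eq:key}
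0\le(\sigma f')^2\le4\epsilon g .
\end{equation}
For $t\le H\wedge U^{(k)}$, It\^o's formula gives
\begin{equation} \label{eq:ito}
A_t:=\int_0^tg(u,Y_u)\,du=f(Y_0)-f(Y_t)+M_t+N_t,
\end{equation}
where $M_t=\int_0^t\sigma f'\,dB_u$ and $N_t=\int_0^t\sigma f'\theta_u\,du$.

Both $g$ and $\sigma f'$ are bounded for $y\ge1/k$. Hence $\alpha_k=E_cA_{H\wedge U^{(k)}}$ is finite and $E_cM_{H\wedge U^{(k)}}=0$. By \eqref{eq:key} and the Cauchy--Schwarz inequality, $\alpha_k\le1+2\Theta(\epsilon\alpha_k)^{1/2}$, so $\alpha_k^{1/2}\le1+2\Theta\epsilon^{1/2}$. Letting $k\to\infty$ gives
\[
E_c\int_0^{H\wedge U}(\sigma f')^2du\le\gamma_\epsilon^2, \qquad \gamma_\epsilon=2\epsilon^{1/2}(1+2\Theta\epsilon^{1/2}).
\]
Thus $A$, $M$ and $N$ extend continuously to $H\wedge U$, and almost surely \eqref{eq:ito} holds on all of $[0,H\wedge U]$. On this interval, Doob's inequality gives $E_c\sup|M_t|\le2\gamma_\epsilon$, and the Cauchy--Schwarz inequality gives $E_c\sup|N_t|\le\Theta\gamma_\epsilon$. These bounds are uniform in time, so for any $\xi$,
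\[
\big|E_cA_\xi-E_c\{f(Y_0)-f(Y_\xi)\}\big|\le(2+\Theta)\gamma_\epsilon .
\]
As $\epsilon\to0$, the right side vanishes and $f(Y_0)-f(Y_\xi)$ converges boundedly to $1(Y_\xi=0)=1(\xi=U)$. Take $\epsilon=1/(n+1)$.
\end{proof}

The first construction uses the standard announcing sequence of a predictable time. The second is a version of the logarithmic cutoff of potential theory.

\begin{theorem} \label{thm:hazard}
Suppose Assumptions \ref{ass:iv} and \ref{ass:death} hold, together with either Assumptions \ref{ass:pi} and \ref{ass:diff} or Assumption \ref{ass:hist}. Then for $d=0,1$ and $t\in[0,H]$,
\[
P_c(U_d=R\le t)=\int_0^t\pi(u)\lambda_d(u)\,du .
\]
That is, the hazard of threshold death among survived compliers is $\lambda_d$.
\end{theorem}

\begin{proof}
Take the functions $g_n$ of Lemma \ref{lem:approx} that match the assumptions, and define $\mu_n(du)=E_c(g_n;T_d>u)\,du$ on $[0,H]$. By Tonelli's theorem and \eqref{eq:approx} with $\xi=t\wedge T_d$,
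\[
\mu_n[0,t]\longrightarrow P_c(U_d=T_d\le t)=\int_0^ts_d\lambda_d\,du \qquad\text{for all }t\in[0,H].
\]
So $\mu_n$ converges weakly to $s_d\lambda_d\,du$. By \eqref{eq:pi} or its version for the history,
\[
E_c\int_0^{t\wedge R}g_n\,du=\int_0^t\rho_d(u)\,\mu_n(du).
\]
The left side tends to $P_c(U_d=R\le t)$, by \eqref{eq:approx} with $\xi=t\wedge R$. The function $\rho_d$ is bounded and has at most countably many discontinuities, because $\pi$ is monotone and $s_d$ is continuous and positive. Hence the right side tends to $\int_0^t\rho_ds_d\lambda_d\,du$.
\end{proof}

\begin{remark}[Measurement error]
Suppose the recorded outcome is $Y_t(d)$ plus an error that is independent of $(W_0,W_1)$ among compliers and has a nowhere vanishing characteristic function. Dividing by that function shows that Assumption \ref{ass:pi} for the recorded outcome implies it for $Y_t(d)$. The diffusion may therefore be latent, as long as the time and type of death are recorded.
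\end{remark}

\subsection{The identified set}

Let $\Pi$ be the set of absolutely continuous functions $\pi$ on $[0,H]$ such that $\pi(0)=1$, $0\le\pi\le s_0\wedge s_1$, and almost everywhere
\begin{equation} \label{eq:set}
\pi\max(\lambda_0,\lambda_1)\ \le\ -\pi'\ \le\ \pi(\lambda_0+\lambda_1)+s_0\kappa_0+s_1\kappa_1 .
\end{equation}
To attain a member of $\Pi$, we construct a candidate for $R$ under each treatment separately and then join the two constructions.

\begin{lemma} \label{lem:glue}
For $d=0,1$, let $(W_d,R_d)$ take values in a standard Borel space, where $W_d$ determines a time $T_d\ge R_d$. Suppose $R_0$ and $R_1$ have the same law, and that $e_d(t)=P(T_d=R_d\mid R_d=t)$ satisfies $e_0+e_1\ge1$ almost everywhere under this law. Then the two pairs can be realized together with $R_0=R_1=T_0\wedge T_1$.
\end{lemma}

\begin{proof}
Draw $R$ from the common law and an independent uniform variable $\zeta$. Set $I_0=1\{\zeta\le e_0(R)\}$ and $I_1=1\{\zeta\ge1-e_1(R)\}$, so that $I_0+I_1\ge1$. Draw $W_d$ from its conditional law given $R_d=R$ and $1(T_d=R_d)=I_d$. Both times are then at least $R$, and one of them equals $R$.
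\end{proof}

\begin{theorem} \label{thm:set}
Under the conditions of Theorem \ref{thm:hazard}, $\pi\in\Pi$. If in addition $V_d\independent Y^*(d)$ among compliers for $d=0,1$, then $\Pi$ is the sharp identified set: every member arises from a coupling that satisfies Assumptions \ref{ass:pi} and \ref{ass:hist}. With $\Lambda(t)=\int_0^t(\lambda_0+\lambda_1)\,du$, the smallest and largest members of $\Pi$ are
\begin{align*}
\underline\pi(t)&=e^{-\Lambda(t)}\Big\{1-\int_0^te^{\Lambda}(s_0\kappa_0+s_1\kappa_1)\,du\Big\}_+,\\
\overline\pi(t)&=\min_{0\le u\le t}\Big[\{s_0(u)\wedge s_1(u)\}\exp\Big\{-\int_u^t\max(\lambda_0,\lambda_1)\Big\}\Big].
\end{align*}
\end{theorem}

\begin{proof}
\emph{Necessity.} The law of $R$ is absolutely continuous on $[0,H]$, because $R$ equals $T_0$ or $T_1$. Let $m_d$ be the density of $P_c(T_d=R\in dt)$. Threshold deaths contribute $\pi\lambda_d$ to $m_d$ by Theorem \ref{thm:hazard}, and sudden deaths contribute between $0$ and $s_d\kappa_d$. Since $\max(m_0,m_1)\le-\pi'\le m_0+m_1$, we obtain \eqref{eq:set}.

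\emph{Sharpness.} By independence, $U_d$ and $V_d$ have survival functions $a_d=\exp(-\int\lambda_d)$ and $v_d=\exp(-\int\kappa_d)$, and $s_d=a_dv_d$. Fix $\pi\in\Pi$ and put $w_d=\pi/a_d$. The left inequality in \eqref{eq:set} makes $w_d$ non-increasing, so it is the survival function of a time $C_d\in(0,H]\cup\{\infty\}$. Also $w_d\le v_d$.

Join $C_d$ and $V_d$ as follows. Put mass on $C_d=V_d\le H$ with density $\min(-w_d',-v_d')$. The two remaining measures have equal mass, and their distribution functions are still ordered. Matching their quantiles gives $C_d\le V_d$. It creates no further ties on $[0,H]$, where the remainders are mutually singular.

Take $(C_d,V_d)$ independent of $Y^*(d)$, and set $R_d=C_d\wedge U_d\le T_d$. Then $R_d$ has survival function $w_da_d=\pi$. We have $R_d=T_d$ exactly when $U_d\le C_d$ or $C_d=V_d<U_d$. The density of $P(T_d=R_d\in dt)$ is therefore
\[
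\pi\lambda_d+a_d\min(-w_d',-v_d')=\min(-\pi',\ \pi\lambda_d+s_d\kappa_d).
\]
By the right inequality in \eqref{eq:set}, these two densities sum to at least $-\pi'$. Also $R_d=\infty$ implies $T_d=\infty$. Lemma \ref{lem:glue} now gives a coupling with $R=R_0=R_1$.

On $\{T_d>t\}=\{U_d>t\}\cap\{V_d>t\}$ we have $S_t(1-d)=1(C_d>t)$. Given this event, $Y^*(d)$ and $(C_d,V_d)$ remain independent. This proves Assumption \ref{ass:hist}, and hence Assumption \ref{ass:pi}.

\emph{Extreme members.} Integrating \eqref{eq:set} and using $0\le\pi\le s_0\wedge s_1$ gives $\underline\pi\le\pi\le\overline\pi$ for all $\pi\in\Pi$. As $s_0s_1\in\Pi$, it follows that $\underline\pi\le s_0\wedge s_1$. The function $\underline\pi$ meets the right inequality in \eqref{eq:set} with equality until it reaches zero, so $\underline\pi\in\Pi$.

The function $\overline\pi\exp\{\int\max(\lambda_0,\lambda_1)\}$ is the running minimum of an absolutely continuous function. It is thus absolutely continuous and non-increasing, which gives the left inequality. Almost everywhere, either $-\overline\pi'=\overline\pi\max(\lambda_0,\lambda_1)$, or $\overline\pi=s_d$ and $-\overline\pi'=\overline\pi\lambda_d+s_d\kappa_d$ for some $d$. The right inequality holds in both cases.
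\end{proof}

If all deaths are sudden, $\underline\pi$ and $\overline\pi$ are the Fr\'echet bounds. The opposite case is as follows.

\begin{corollary}[No sudden deaths] \label{cor:prod}
Under the conditions of Theorem \ref{thm:hazard}, suppose $V_0=V_1=\infty$. Then there is a function $\eta$ with $0\le\eta\le\min(\lambda_0,\lambda_1)$ such that
\[
\pi(t)=s_0(t)s_1(t)\exp\Big(\int_0^t\eta\,du\Big), \qquad P_c(T_0=T_1\le t)=\int_0^t\pi\eta\,du .
\]
Every such measurable $\eta$ is attainable. In particular, if $P_c(T_0=T_1\le H)=0$, then
\[
\pi(t)=s_0(t)s_1(t)\qquad\text{for all }t\in[0,H],
\]
and the proportions of all four survival strata of compliers are identified.
\end{corollary}

\begin{proof}
Here $m_d=\pi\lambda_d$ and $\pi\ge\underline\pi=s_0s_1>0$. Write the density of $P_c(T_0=T_1\in dt)$ as $\pi\eta$. It is at most $m_0\wedge m_1$, and inclusion--exclusion gives $-\pi'=\pi(\lambda_0+\lambda_1-\eta)$. Integrating gives the formula. Every curve of this form lies in $\Pi$, so it is attained by Theorem \ref{thm:set}.
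\end{proof}

The first potential death thus behaves as in the common-shock model of \citet{marshall1967}, with rates $\lambda_0-\eta$, $\lambda_1-\eta$ and $\eta$. Any dependence between $S_t(0)$ and $S_t(1)$ among compliers must be positive and must come from exactly tied death times. Excluding ties is a weak restriction by itself, since every copula with a density excludes them.

\begin{corollary}[Survival monotonicity] \label{cor:mono}
Under the conditions of Theorem \ref{thm:hazard}, if $T_1\ge T_0$ among compliers, then
\begin{equation} \label{eq:mono}
s_0\le s_1, \qquad \lambda_1\le\lambda_0+\kappa_0\ \text{ almost everywhere},
\end{equation}
and $P_c(T_0=T_1\le t)\ge\int_0^ts_0\lambda_1\,du$. If $V_d\independent Y^*(d)$ among compliers for $d=0,1$, then \eqref{eq:mono} is also sufficient for a monotone coupling that satisfies Assumptions \ref{ass:pi} and \ref{ass:hist} to exist.
\end{corollary}

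\begin{proof}
Monotonicity is equivalent to $\pi=s_0$, and $s_0\in\Pi$ is equivalent to \eqref{eq:mono}. When $R=T_0$, the event $U_1=R\le t$ implies a tie, and Theorem \ref{thm:hazard} gives its probability.
\end{proof}

\begin{remark}
Suppose threshold deaths occur under treatment. By Corollary \ref{cor:mono}, our assumptions rule out a treatment that strictly postpones the death of every complier who dies under control. This remains so if \eqref{eq:pi} is weakened to require only that its left side be at least $\Gamma^{-1}$ times its right side, for a finite $\Gamma$ not depending on $t$. Under Assumption \ref{ass:diff}, the proof of Theorem \ref{thm:hazard} then gives $P_c(U_1=R\le t)\ge\Gamma^{-1}\int_0^t\pi\lambda_1\,du$.
\end{remark}

\begin{remark}[Averaging over covariates] \label{rm:cov}
Suppose the conditions of Corollary \ref{cor:prod}, including the absence of ties, hold given baseline covariates $X$, and that outcomes are integrable. The conditional effect $\tau(t,X)$ among survived compliers is identified by \citet{liu2024}. By Bayes' rule, the overall effect in the stratum is
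\[
\tau(t)=\frac{E\{p_c(X)s_0(t\mid X)s_1(t\mid X)\tau(t,X)\}}{E\{p_c(X)s_0(t\mid X)s_1(t\mid X)\}} .
\]
In this setting their averaging problem is solved without survival monotonicity. Apart from the factor $p_c(X)$, the weights are those of \citet{hayden2005}.
\end{remark}

\section{Identification with finitely many visits} \label{sec3}

\subsection{Frequent visits}

The restrictions of Theorem \ref{thm:set} hold in the limit when ignorability is assumed only at scheduled visits.

\begin{proposition}
Let Assumptions \ref{ass:iv}, \ref{ass:death} and \ref{ass:diff} hold. Let $\mathcal G_n$ be finite grids in $[0,H]$ with mesh tending to zero. Let $\pi_n$ come from a coupling that satisfies Assumption \ref{ass:pi} for $t\in\mathcal G_n$. Then $\inf_{\pi\in\Pi}\sup_t|\pi_n(t)-\pi(t)|\to0$.
\end{proposition}

\begin{proof}
The couplings have fixed marginals on the Polish space $C[0,H]\times[0,\infty]^2$, so they are tight. Consider any subsequence that converges weakly to a coupling, with curve $\pi$. Fix $t$, take $t_n\in\mathcal G_n$ with $t_n\to t$, and let $g$ be bounded and continuous. Since $P_c(T_d=t)=0$, the extended continuous mapping theorem carries \eqref{eq:pi} at $t_n$ to \eqref{eq:pi} at $t$ for the limit. So the limit satisfies Assumption \ref{ass:pi}, and $\pi\in\Pi$. Along the subsequence, the monotone functions $\pi_n$ converge pointwise to the continuous function $\pi$, and hence uniformly.
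\end{proof}

\subsection{The identified set without a model}

Now drop Assumptions \ref{ass:death} and \ref{ass:diff}. There are visits $k=0,\ldots,K$, and everyone is alive at visit $0$. Let $L_d$ be the last visit at which a person is alive under treatment $d$. Outcomes may be vectors, and $\bar Y_k(d)=(Y_1(d),\ldots,Y_k(d))$ is empty for $k=0$. Define
\[
s_{d,k}=P_c(L_d\ge k), \qquad q_{d,k}=P_c\{L_d\ge k+1\mid\bar Y_k(d),L_d\ge k\}.
\]
Both are identified by \eqref{eq:iv}, and we assume $s_{d,K}>0$. The target is $\pi_k=P_c(L_0\wedge L_1\ge k)$. For a candidate vector $(\pi_k)$, put
\[
\rho_{d,k}=\pi_k/s_{d,k}, \qquad \ell_{d,k}=\rho_{d,k}-\rho_{d,k+1}q_{d,k}.
\]

\begin{theorem} \label{thm:visits}
Under Assumption \ref{ass:iv} and Assumption \ref{ass:hist} at each visit, the sharp identified set consists of the vectors with $\pi_0=1$ and $0\le\pi_k\le s_{0,k}\wedge s_{1,k}$ such that, for all $k<K$,
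\begin{gather}
\ell_{d,k}\ge0\quad\text{almost surely on }\{L_d\ge k\},\quad d=0,1, \label{eq:v1}\\
\pi_k-\pi_{k+1}\le\sum_{d=0}^1E_c\{\min(\ell_{d,k},1-q_{d,k});L_d\ge k\}. \label{eq:v2}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $J=L_0\wedge L_1$, and condition on $\bar Y_k(d)$ and $L_d\ge k$. Ignorability at visit $k$ gives $\{J\ge k\}$ probability $\rho_{d,k}$. Ignorability at visit $k+1$ and iterated expectation give $\{J\ge k+1\}$ probability $\rho_{d,k+1}q_{d,k}$. So $\{J=k\}$ has probability $\ell_{d,k}$, which proves \eqref{eq:v1}. The event $\{J=L_d=k\}$ has conditional probability at most $\min(\ell_{d,k},1-q_{d,k})$. Since $J$ equals $L_0$ or $L_1$, \eqref{eq:v2} follows.

\emph{Sharpness.} Fix $d$ and omit it from the notation. We construct events $\mathcal A_K\subset\cdots\subset\mathcal A_0$ with
\[
\mathcal A_k\subset\{L\ge k\}, \qquad P_c(\mathcal A_k\mid\bar Y_k,L\ge k)=\rho_k .
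\]
Form $\mathcal A_K$ by keeping each member of $\{L=K\}$ independently with probability $\rho_K$. Suppose $\mathcal A_{k+1}$ has been formed. Given $\bar Y_k$ and $L\ge k$, the disjoint events $\mathcal A_{k+1}$, $\{L=k\}$ and $\{L>k\}\setminus\mathcal A_{k+1}$ have probabilities $\rho_{k+1}q_k$, $1-q_k$ and $q_k(1-\rho_{k+1})$.

Using a new uniform variable, add to $\mathcal A_{k+1}$ conditional mass $\min(\ell_k,1-q_k)$ from the second event and $(\ell_k-1+q_k)_+$ from the third. This is possible because $\ell_k\ge0$ and
\[
\ell_k-1+q_k=\rho_k-1+q_k(1-\rho_{k+1})\le q_k(1-\rho_{k+1}).
\]
The resulting event $\mathcal A_k$ has conditional probability $\rho_k$. In particular, $\mathcal A_0$ has probability one.

Let $J_d$ be the largest $k$ for which $\mathcal A_k$ occurs. Then $J_d\le L_d$ and $P_c(J_d\ge k)=\pi_k$. For $k<K$, $P_c(J_d=L_d=k)$ is the $d$th term on the right of \eqref{eq:v2}, and $J_d=K$ implies $L_d=K$. Lemma \ref{lem:glue} gives a coupling with $J_0=J_1=L_0\wedge L_1$. It satisfies Assumption \ref{ass:hist} because each $\rho_{d,k}$ is constant.
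\end{proof}

Condition \eqref{eq:v1} is the supermartingale property of the conditional survival process of a random time \citep{azema1972}. Constructing a random time with a given such process is a studied problem \citep{jeanblanc2011}. Condition \eqref{eq:v2} is needed here because the same time must be the minimum of two death times.

\begin{corollary} \label{cor:visits}
Under Assumption \ref{ass:iv}, the observed law is compatible with Assumption \ref{ass:hist} at each visit together with $L_1\ge L_0$ among compliers if and only if $s_{0,k}\le s_{1,k}$ for all $k$ and
\begin{equation} \label{eq:test}
q_{1,k}\le\frac{s_{1,k+1}/s_{1,k}}{s_{0,k+1}/s_{0,k}}\quad\text{almost surely on }\{L_1\ge k\},\quad k<K .
\end{equation}
\end{corollary}

\begin{proof}
Put $\pi_k=s_{0,k}$. Then $\ell_{0,k}=1-q_{0,k}\ge0$, and the term $d=0$ alone makes \eqref{eq:v2} hold. Condition \eqref{eq:v1} for $d=1$ is \eqref{eq:test}.
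\end{proof}

\section{Estimation and inference} \label{sec4}

Let $b_d(t)=p_cs_d(t)$, the numerator of \eqref{eq:iv} for $F=S_t$. Up to sign, $b_0$ and $b_1$ are the two denominators in the effect formula of \citet{liu2024}. Our results give them three further uses.
\begin{enumerate}
\item Under the conditions of Corollary \ref{cor:prod} without ties, the proportion of survived compliers is $b_0(t)b_1(t)/p_c$.
\item Under the conditions of Corollary \ref{cor:prod}, survival monotonicity is tenable if and only if
\[
Q(t,t')=\frac{b_0(t')b_1(t)}{b_0(t)b_1(t')}\le1\qquad\text{for all }t<t'.
\]
\item Inequality \eqref{eq:test} says that $Q(k,k+1)\,b_1^{\mathcal B}(k+1)/b_1^{\mathcal B}(k)\le1$ for every set $\mathcal B$ of histories with $b_1^{\mathcal B}(k)>0$. Here $b_1^{\mathcal B}(j)$ is the numerator of \eqref{eq:iv} for $d=1$ and $F=S_j1(\bar Y_k\in\mathcal B)$.
\end{enumerate}

The logarithm of each quantity has the form $\psi=\sum_j\varepsilon_j\log\beta_j$, where $\varepsilon_j=\pm1$ and $\beta_j=E(F_j\mid Z=1)-E(F_j\mid Z=0)$ for bounded observed variables $F_j$. Suppose all $\beta_j>0$, and let $\widehat\psi$ use the sample means from $n$ independent individuals. With $r=P(Z=1)$ and $\Psi=\sum_j\varepsilon_jF_j/\beta_j$, the delta method gives
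\[
n^{1/2}(\widehat\psi-\psi)\rightarrow_dN(0,\omega^2), \qquad \omega^2=\frac{\var(\Psi\mid Z=1)}{r}+\frac{\var(\Psi\mid Z=0)}{1-r}.
\]
The plug-in estimator $\widehat\omega$ is consistent. For items 2 and 3, fix the times and $\mathcal B$ in advance, and reject when $n^{1/2}\widehat\psi/\widehat\omega$ exceeds the upper $\alpha$ normal quantile. If $\omega>0$, this test has pointwise asymptotic level $\alpha$ and is consistent against $\psi>0$.

\section{Numerical examples} \label{sec5}

\begin{example}[A treatment that appears only to delay death]
Among compliers, let the control outcome be a standard Brownian motion started at $1$. Let the treated outcome stay at $1$ for one unit of time and then move in the same way. There are no sudden deaths. Then $s_0(t)=2\Phi(t^{-1/2})-1$, and $s_1(t)=s_0(t-1)$ for $t>1$. The data are those that would arise if treatment postponed every death by one unit.

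At $t=4$ we have $s_0=0.383$ and $s_1=0.436$, so the Fr\'echet interval for $\pi(4)$ is $[0,0.383]$. Under Assumption \ref{ass:pi}, Theorem \ref{thm:set} gives
\[
0.167=s_0(4)s_1(4)\le\pi(4)\le\overline\pi(4)\le s_0(1)s_1(4)=0.298 .
\]
An analyst who assumes principal ignorability throughout must conclude that at least $8.5\%$ of compliers would be alive at time $4$ under control and dead under treatment. Without ties, the figure is $21.6\%$.
\end{example}

\begin{example}[The volatility condition cannot be dropped] \label{ex:vol}
Let $G(0)$ and $G(1)$ be independent Brownian motions with drift $-1$, started from the density $ye^{-y}$ and absorbed at zero. This density is quasi-stationary: the surviving mass at time $t$ has density $e^{-t/2}ye^{-y}$ \citep{martinez1994}. Let an independent frailty $\nu$ equal $1$ or $2$ with equal probability, and put $Y^*_t(d)=G_{\nu t}(d)$, with no sudden deaths.

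Among survivors, $Y_t(d)$ has density $ye^{-y}$ whatever the values of $\nu$ and $S_t(1-d)$. So Assumption \ref{ass:pi} holds, and there are no ties. Yet for $t>0$,
\[
\pi(t)=E(e^{-\nu t})>\{E(e^{-\nu t/2})\}^2=s_0(t)s_1(t).
\]
Here the volatility $\nu^{1/2}$ is not determined by the current outcome. Assumption \ref{ass:diff} allows frailty in the drift, but it cannot also allow it in the volatility.
\end{example}

\begin{example}[Mean ignorability] \label{ex:mean}
Take two visits with $s_{1,1}=1$, $s_{0,1}=0.8$ and $s_{0,2}=s_{1,2}=0.5$. Let the treated outcome at the first visit be $Y_1(1)=1(L_1=2)$. Monotonicity forces $\{L_1=2\}=\{L_0=2\}$. At the first visit, the mean of $Y_1(1)$ is then $0.625$ among survived compliers and $0$ among compliers who survive only if treated. So even the mean form of principal ignorability can be refuted jointly with monotonicity. This example uses later survival in the manner of \citet{yang2016}.
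\end{example}

\section{Discussion} \label{sec6}

At one visit, the analyst can choose principal ignorability and the association between the potential survival indicators separately. Indeed, Theorem \ref{thm:visits} with $K=1$ returns the Fr\'echet bounds. Over repeated follow-up the two choices are linked when the outcome predicts death. Under the conditions of Corollary \ref{cor:prod}, the only freedom left in the stratum size is the rate of tied deaths. A reader who finds independent survival indicators and exact ties both implausible may take this as an argument against principal ignorability in such studies.

The results have some limitations. First, our theorems use distributional ignorability, which is stronger than the mean form of \citet{liu2024}. Example \ref{ex:mean} shows that the mean form also has consequences, but we have not characterized its identified set. Point identification requires ignorability throughout continuous time. With finitely many visits, we obtain sets.

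Second, the diffusion model and the threshold mechanism are substantive assumptions, as Example \ref{ex:vol} shows. When sudden deaths depend on the outcome, the bounds of Theorem \ref{thm:set} remain valid, but we do not claim that they are sharp.

Third, truncation must be irreversible. Yearly employment status, as in the Job Corps analysis of \citet{liu2024}, can be regained, so our results do not apply to that analysis. Extending them to recurrent states would require a treatment of re-entry into the stratum.

\begin{thebibliography}{99}

\bibitem[Aalen and Gjessing(2001)]{aalen2001}
Aalen, O. O. and Gjessing, H. K. (2001). Understanding the shape of the hazard rate: a process point of view. \emph{Statistical Science}, 16, 1--22.

\bibitem[Az\'ema(1972)]{azema1972}
Az\'ema, J. (1972). Quelques applications de la th\'eorie g\'en\'erale des processus I. \emph{Inventiones Mathematicae}, 18, 293--336.

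\bibitem[Barnatchez et~al.(2026)]{barnatchez2026}
Barnatchez, K., Butler, W., Geller, J. A., and Stuart, E. A. (2026). Characterizing survivor principal strata over time: identification, efficient estimation, and sensitivity analysis. arXiv:2609.37821.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, X., Harhay, M. O., and Li, F. (2026). Beyond principal ignorability: sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

\bibitem[Ding and Lu(2017)]{ding2017}
Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. \emph{Journal of the Royal Statistical Society B}, 79, 757--777.

\bibitem[Frangakis and Rubin(2002)]{frangakis2002}
Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics}, 58, 21--29.

\bibitem[Hayden et~al.(2005)]{hayden2005}
Hayden, D., Pauler, D. K., and Schoenfeld, D. (2005). An estimator for treatment comparisons among survivors in randomized trials. \emph{Biometrics}, 61, 305--310.

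\bibitem[Imbens and Rubin(1997)]{imbens1997}
Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies}, 64, 555--574.

\bibitem[Jeanblanc and Song(2011)]{jeanblanc2011}
Jeanblanc, M. and Song, S. (2011). Random times with given survival probability and their $\mathbb F$-martingale decomposition formula. \emph{Stochastic Processes and their Applications}, 121, 1389--1410.

\bibitem[Jo and Stuart(2009)]{jo2009}
Jo, B. and Stuart, E. A. (2009). On the use of propensity scores in principal causal effect estimation. \emph{Statistics in Medicine}, 28, 2857--2875.

\bibitem[Jovanovic(1979)]{jovanovic1979}
Jovanovic, B. (1979). Job matching and the theory of turnover. \emph{Journal of Political Economy}, 87, 972--990.

\bibitem[Lee and Whitmore(2006)]{lee2006}
Lee, M.-L. T. and Whitmore, G. A. (2006). Threshold regression for survival analysis: modeling event times by a stochastic process reaching a boundary. \emph{Statistical Science}, 21, 501--513.

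\bibitem[Liu et~al.(2024)]{liu2024}
Liu, Q., Peng, X., Zhang, T., and Deng, Y. (2024). Analysis of broken randomized experiments by principal stratification. arXiv:2405.16780.

\bibitem[Marshall and Olkin(1967)]{marshall1967}
Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. \emph{Journal of the American Statistical Association}, 62, 30--44.

\bibitem[Mart\'inez and San Mart\'in(1994)]{martinez1994}
Mart\'inez, S. and San Mart\'in, J. (1994). Quasi-stationary distributions for a Brownian motion with drift and associated limit laws. \emph{Journal of Applied Probability}, 31, 911--920.

\bibitem[Martinussen et~al.(2020)]{martinussen2020}
Martinussen, T., Vansteelandt, S., and Andersen, P. K. (2020). Subtleties in the interpretation of hazard contrasts. \emph{Lifetime Data Analysis}, 26, 833--855.

\bibitem[Ortholand et~al.(2026)]{ortholand2026}
Ortholand, J., Lee, Y., and Bind, M.-A. C. (2026). Longitudinal outcomes truncated by death: causal estimands and Bayesian estimators. arXiv:2604.26410.

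\bibitem[Park et~al.(2026)]{park2026}
Park, S., Lu, W., and Yang, S. (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.

\bibitem[Shen et~al.(2026)]{shen2026}
Shen, A., Bi, D., van Eijk, R. P. A., Tian, L., and Lu, Y. (2026). Interpreting hierarchical composite endpoints with survival and longitudinal outcomes: application to amyotrophic lateral sclerosis trials. arXiv:2609.28359.

\bibitem[Tong et~al.(2025)]{tong2025}
Tong, J., Kahan, B., Harhay, M. O., and Li, F. (2025). Semiparametric principal stratification analysis beyond monotonicity. arXiv preprint.

\bibitem[Williams and Lagakos(1977)]{williams1977}
Williams, J. S. and Lagakos, S. W. (1977). Models for censored survival analysis: constant-sum and variable-sum models. \emph{Biometrika}, 64, 215--224.

\bibitem[Yang and Ding(2018)]{yang2018}
Yang, F. and Ding, P. (2018). Using survival information in truncation by death problems without the monotonicity assumption. \emph{Biometrics}, 74, 1232--1239.

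\bibitem[Yang and Small(2016)]{yang2016}
Yang, F. and Small, D. S. (2016). Using post-outcome measurement information in censoring-by-death problems. \emph{Journal of the Royal Statistical Society B}, 78, 299--318.

\end{thebibliography}

\end{document}
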